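# The Approximation Threshold of Nonconvex Augmented Compressed Sensing and Matrix Completion Is Exactly 1 + αβ, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Fan augment the $\ell_1$-norm and the nuclear norm by a concave term with parameters $\alpha,\beta>0$. Ignoring this term gives a solution within the factor $\kappa=1+\alpha\beta$ of the optimum. We prove that, for all fixed $\alpha,\beta$, guaranteeing any smaller constant factor is NP-hard, both for compressed sensing and for matrix completion from observed entries. More generally, the threshold is the ratio of the slopes of the penalty at zero and at infinity. This holds for every nonzero, continuous, nondecreasing concave penalty vanishing at zero; for completion we also assume that the penalty is unbounded. For the augmented models, we further show that the null space property with factor $\kappa$ is necessary and sufficient for uniform recovery at every critical point. The best corresponding restricted isometry bound independent of the order is $1/\sqrt{1+\kappa^2}$.

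## 1. Introduction

Compressed sensing (CS) seeks a sparse solution $x\in\mathbb R^p$ of a system $Ax=y$. Matrix completion (MC) seeks a low-rank $X\in\mathbb R^{n_1\times n_2}$ with prescribed entries on a set $\Omega$. Both tasks are NP-hard [2, 3], so sparsity and rank are usually replaced by a penalty $f$:

$$\min\Big\{F(x)=\sum_i f(|x_i|):\ Ax=y\Big\},\tag{1.1}$$

$$\min\Big\{F(X)=\sum_i f(\sigma_i(X)):\ \mathcal AX=b\Big\}.\tag{1.2}$$

Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. MC is the case in which the linear map $\mathcal A$ reads the entries in $\Omega$.

The choice $f(t)=t$ gives the convex relaxations. To reduce their bias, Cui and Fan [1] proposed the augmented penalty

$$f(t)=t+\beta\,\frac{\alpha t}{1+\alpha t},\qquad \alpha,\beta>0,\tag{1.3}$$

whose slope decreases from $\kappa=1+\alpha\beta$ to $1$. They gave an alternating scheme that seeks critical points of a split form of the problem. They also proved recovery by global minimizers under a null space property (NSP) with factor $\kappa$, and under the restricted isometry property (RIP) with $\delta_{2k}\le0.4663$ when $\alpha\beta\le1/20$.

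It is natural to ask how well any algorithm can minimize these objectives. Exact minimization with concave penalties is strongly NP-hard [4], and so is approximation within certain additive errors [5]. Sparsity itself is hard to approximate [6, 7]. For MC, gaps in the rank were obtained under a coloring conjecture in [8] and as NP-hardness results in [9]. A gap in sparsity or rank does not settle the question for (1.3), since many tiny coordinates may cost almost nothing. We know of no earlier result that determines the approximation threshold of a nonlinear concave penalty with a finite slope ratio.

Our main results, Theorems 2.2 and 2.4, show that the threshold is exactly $\kappa$ for both CS and MC, unless P = NP. Thus no polynomial-time method has a better constant worst-case ratio than the convex relaxation. The proofs cover general concave penalties, assumed unbounded in the case of MC. In particular, they rule out every constant factor for Schatten-$q$ completion, $0<q<1$.

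We also determine how far the recovery conditions of [1] can be improved. For global minimizers the factor $\kappa$ is known to be superfluous, and $\delta_{2k}<1/\sqrt2$ suffices [10, 11, 12]. For local methods, sufficient conditions with weakly convex penalties appear in [13], and sharp thresholds for a different, factored model appear in [14]. We show that the NSP conditions of [1] are exactly the conditions for uniform recovery at every *critical point*.

The paper proceeds as follows. Sect. 2 establishes the approximation thresholds. Sect. 3 gives the NSP and RIP conditions for critical points and bounds their objective values. Sect. 4 shows by examples that these bounds are sharp, and Sect. 5 concludes.

## 2. Approximation and Hardness Analysis

In this section we first record the guarantee of the convex relaxation. We then prove matching lower bounds for CS and for MC.

**Definition 2.1.** A function $f:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous, nondecreasing, concave and not identically zero, with $f(0)=0$. Its *slope ratio* is
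$$\kappa(f)=\frac{a_0}{a_\infty}\in[1,\infty],\qquad a_0=\lim_{t\downarrow0}\frac{f(t)}t,\quad a_\infty=\lim_{t\to\infty}\frac{f(t)}t .$$
A *$c$-approximation algorithm* takes feasible rational data and returns, in polynomial time, a feasible rational point whose objective is at most $c$ times the infimum. The penalty is fixed and is not part of the input.

The penalty (1.3) has $\kappa(f)=1+\alpha\beta$.

**Proposition 2.1.** *If $f$ is admissible and $\kappa(f)<\infty$, every $\ell_1$-minimizer is within the factor $\kappa(f)$ of the optimum of (1.1). The same holds for nuclear norm minimizers in (1.2).*

*Proof.* If $\bar x$ is an $\ell_1$-minimizer and $x$ is feasible, then $F(\bar x)\le a_0\|\bar x\|_1\le a_0\|x\|_1\le\kappa(f)F(x)$. The matrix case is identical. ∎

Linear programming therefore achieves the ratio $\kappa(f)$ for CS. Semidefinite programming achieves $\kappa(f)+\varepsilon$ for MC, for every fixed $\varepsilon>0$.

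Both lower bounds use two elementary facts. Concavity and monotonicity give
$$f(t)\ge\frac{f(s)}s\min\{t,s\}\qquad(s>0,\ t\ge0).\tag{2.1}$$
Moreover, if $1<c<\kappa(f)$, there are rational numbers $0<s<M$ and $\varepsilon\in(0,1)$ with
$$(1-\varepsilon)\frac{f(s)}s>c\,(1+\varepsilon)\frac{f(M)}M.\tag{2.2}$$
We will construct instances in which either nearly all the mass can be placed at scale $M$, or almost as much mass must be paid for at scale $s$.

### 2.1. Hardness for Compressed Sensing

A label cover instance consists of a regular graph $(V,E)$ and maps $\pi_{e,v}:[L]\to[L']$ for $v\in e\in E$. A labeling $\ell:V\to[L]$ satisfies $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$. We use the following published result.

**Smooth label cover theorem** ([15]; see also [16]). *For all $\zeta,\gamma>0$ there are $L,L'$ for which it is NP-hard to distinguish fully satisfiable instances from instances in which no labeling satisfies more than a fraction $\zeta$ of the edges. The instances may be assumed to have two properties:*

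1. *For every $v$ and all labels $a\ne a'$, at most a fraction $\gamma$ of the edges $e\ni v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.*
2. *Every set of $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges.*

The encoding of these constraints by linear equations, and the decoding of large coordinates through smoothness, follow [15, 16]. We need a version for a truncated $\ell_1$-norm, with no bound on the size of the solution.

**Theorem 2.1.** *Fix $\varepsilon,\eta\in(0,1)$. Given $A\in\{0,\pm1\}^{n\times p}$, $y\in\{0,1\}^n$ and an integer $k$, it is NP-hard to distinguish the following cases.*

- *YES: $Ax=y$ has a $0/1$ solution with exactly $k$ ones.*
- *NO: every real solution satisfies $\sum_i\min\{|x_i|,\eta\}\ge(1-\varepsilon)k$.*

*Proof.* Take a label cover instance with $\gamma=\varepsilon^2\eta^2/128$ and $\zeta=\varepsilon^2\eta^2/32$, and put $k=|V|$. Introduce variables $x_{v,a}$ and the equations
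$$\sum_a x_{v,a}=1\quad(v\in V),\qquad \sum_{a:\,\pi_{e,u}(a)=j}x_{u,a}=\sum_{a:\,\pi_{e,v}(a)=j}x_{v,a}\quad(e=uv,\ j\in[L']).\tag{2.3}$$
The indicator vector of a satisfying labeling gives the YES case.

Now suppose that a solution violates the NO inequality. We construct a labeling that satisfies more than a fraction $\zeta$ of the edges.

Put $w_{v,a}=\min\{|x_{v,a}|,\eta\}$, and call $v$ *concentrated* if $\sum_aw_{v,a}<1$. More than $\varepsilon k$ vertices are concentrated. Each of them has a label with $|x_{v,a}|>\eta$, because $\sum_a|x_{v,a}|\ge1$. Its list
$$\Lambda_v=\{a:|x_{v,a}|\ge\eta/2\}$$
is therefore nonempty, and it has at most $2/\eta$ elements.

For a concentrated $v$ and an edge $e\ni v$, define
$$C_{e,v}=\sum_{a\ne a',\ \pi_{e,v}(a)=\pi_{e,v}(a')}w_{v,a}w_{v,a'},$$
where the sum is over ordered pairs. By property 1, the average of $C_{e,v}$ over $e\ni v$ is at most $\gamma$. Call $e$ *good* if both its endpoints $v$ are concentrated and satisfy $C_{e,v}\le\eta^2/16$. By property 2 and Markov's inequality, the fraction of good edges is at least
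$$\varepsilon^2/2-32\gamma/\eta^2=\varepsilon^2/4.$$

Let $e$ be good, let $v\in e$, and let $I$ be a nonempty fiber of $\pi_{e,v}$. Choose $a^*\in I$ maximizing $|x_{v,a}|$, and put $\varrho=\sum_{a\in I\setminus\{a^*\}}w_{v,a}$. Then
$$C_{e,v}\ge\sum_{a\in I\setminus\{a^*\}}w_{v,a}\,(\varrho+w_{v,a^*}-w_{v,a})\ge\varrho^2.$$
Hence $\varrho\le\eta/4$. In particular, no term of $\varrho$ is truncated, so
$$\Big|\sum_{a\in I}x_{v,a}-x_{v,a^*}\Big|\le\eta/4.\tag{2.4}$$

For a good edge $e=uv$, choose $a$ with $|x_{u,a}|>\eta$ and put $j=\pi_{e,u}(a)$. By (2.4), the sum over the fiber of $j$ at $u$ has modulus greater than $3\eta/4$. By (2.3), so does the corresponding sum at $v$. Applying (2.4) at $v$ gives a label $a'\in\Lambda_v$ with $\pi_{e,v}(a')=j$.

Label each concentrated vertex independently and uniformly from its list, and label the others arbitrarily. Every good edge is satisfied with probability at least $\eta^2/4$. The expected satisfied fraction is thus at least $\varepsilon^2\eta^2/16>\zeta$. ∎

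**Theorem 2.2.** *Let $f$ be admissible and $1<c<\kappa(f)$. Unless P = NP, problem (1.1) has no $c$-approximation algorithm.*

*Proof.* Choose $s,M,\varepsilon$ as in (2.2), and apply Theorem 2.1 with $\eta=s/M$. An inconsistent system is a NO instance and is detected by Gaussian elimination. Otherwise, run the algorithm on $(A,My)$ and write its output as $Mx$.

In the YES case the optimum is at most $kf(M)$, so (2.1) gives
$$\frac{f(s)}sM\sum_i\min\{|x_i|,\eta\}\le F(Mx)\le ckf(M).$$
By (2.2), the sum is less than $(1-\varepsilon)k$. This is impossible in the NO case. Computing the sum therefore decides the instance. ∎

### 2.2. Hardness for Matrix Completion

Theorem 2.2 extends to (1.2) with a general operator $\mathcal A$ by restricting to diagonal matrices. Entry constraints cannot directly express (2.3), so MC needs a different reduction.

For a graph on $N$ vertices, a *completion* will mean any real $N\times N$ matrix with
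$$X_{ii}=1\ \text{ for all } i,\qquad X_{ij}=X_{ji}=0\ \text{ for all edges } ij.\tag{2.5}$$
It need not be symmetric. This partial matrix goes back to Peeters [3], and its bounded low-rank completions were related to independent sets in [8]. We use the following consequence of the 2-to-2 games theorem and the reduction of Dinur, Mossel and Regev.

**Almost-coloring theorem** ([17], building on [18, 19]). *For every $\varepsilon_0>0$, it is NP-hard to distinguish graphs that become 4-colorable after deleting at most a fraction $\varepsilon_0$ of the vertices from graphs whose independent sets all have density at most $\varepsilon_0$.*

To reach the exact constant, we need large cliques in every dense vertex set. Two standard graph products provide them.

**Proposition 2.2.** *For every integer $\ell\ge1$ and every $\delta\in(0,1)$ there is an integer $R$ such that, for every $\xi>0$, it is NP-hard to distinguish the following cases for a graph on $N$ vertices.*

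- *YES: there is a proper $R$-coloring in which $4^\ell$ colors cover at least $(1-\xi)N$ vertices.*
- *NO: every set of at least $\delta N$ vertices contains a clique of size $2^\ell$.*

*Proof.* Put $h=\lceil3\ell/\delta\rceil$ and $R=(4+h)^\ell$. Take $G_0$ from the almost-coloring theorem with $\varepsilon_0=\min\{\xi/\ell,1/h\}$.

Let $G_1$ have vertex set $V(G_0)\times[h]$, with $(u,a)\sim(v,b)$ when $u\sim v$ and $a\ne b$. Let $G_{j+1}$ have vertex set $V(G_1)\times V(G_j)$, with $(u,x)\sim(v,y)$ when $u\sim v$, or when $u=v$ and $x\sim y$. The reduction outputs $G_\ell$, which has polynomial size.

In the YES case, give $(u,a)\in V(G_1)$ the color of $u$ if $u$ is not deleted, and the color $4+a$ otherwise. This coloring is proper. Color each vertex of $G_\ell$ by the tuple of the colors of its $\ell$ coordinates. The result is a proper $R$-coloring, and the tuples in $[4]^\ell$ cover a fraction at least $1-\ell\varepsilon_0\ge1-\xi$.

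In the NO case, let $I$ be independent in $G_1$. The vertices $u$ that occur in at least two pairs of $I$ form an independent set of $G_0$. Hence $I$ has density at most $\varepsilon_0+1/h<\delta/\ell$.

We claim that every set of density at least $j\delta/\ell$ in $G_j$ contains a $2^j$-clique. The case $j=1$ has just been proved. Consider a set of density at least $(j+1)\delta/\ell$ in $G_{j+1}$. The vertices $u\in V(G_1)$ over which its fiber has density at least $j\delta/\ell$ form a set of density at least $\delta/\ell$. Two of them are therefore adjacent. Each of their fibers contains a $2^j$-clique, and the union is a $2^{j+1}$-clique. ∎

**Theorem 2.3.** *For every $\varepsilon\in(0,1)$ there is an integer $r$ with the following property. For all $\eta\in(0,1)$ and $B\ge1$ there is an integer $R$ such that, for every $\xi>0$, it is NP-hard to distinguish the following cases for (2.5).*

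- *YES: some completion has rank at most $R$, nuclear norm $N$, and $\sum_{i>r}\sigma_i(X)\le\xi N$.*
- *NO: every completion with $\sigma_1(X)\le BN$ satisfies*
$$\sum_i\min\{\sigma_i(X),\eta N\}\ge(1-\varepsilon)N.\tag{2.6}$$

*Proof.* Choose $\ell$ with $2^\ell\ge4/\varepsilon$, and put $d=2^\ell$ and $r=4^\ell$. Given $\eta$ and $B$, set
$$K=\lceil1/\eta\rceil,\qquad \omega=\frac{\varepsilon}{4B\sqrt K}.$$
Partition the ball of radius $\sqrt{4K/\varepsilon}$ in $\mathbb R^K$ into finitely many cells of diameter at most $\omega$, and let $J$ be their number. Apply Proposition 2.2 with $\delta=\varepsilon/(4J)$.

In the YES case, put $X_{ij}=1$ if $i$ and $j$ have the same color, and $X_{ij}=0$ otherwise. This is a completion whose nonzero singular values are the sizes of the color classes. It has all the stated properties.

In the NO case, let $X$ be a completion with $\sigma_1(X)\le BN$. If at least $K$ singular values exceed $\eta N$, then (2.6) holds. Otherwise, collect the right singular vectors for the values exceeding $\eta N$ in a matrix $V\in\mathbb R^{N\times K}$, padded with zero columns. It suffices to prove
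$$\|X(I-VV^T)\|_*\ge(1-\varepsilon)N.$$
We construct a dual matrix that is supported on the observed entries and nearly annihilates $V$.

Put $z_i=\sqrt N\,V^Te_i$. Since $\sum_i\|z_i\|_2^2\le KN$, at most $\varepsilon N/4$ of these vectors lie outside the ball. Group the remaining vertices by the cell containing $z_i$. From each group, remove disjoint $d$-cliques until fewer than $\delta N$ vertices remain. The removed cliques cover at least
$$N-\varepsilon N/4-J\delta N=(1-\varepsilon/2)N$$
vertices.

Let $Y$ have the diagonal block $I_d-d^{-1}\mathbf 1\mathbf 1^T$ on each of these cliques, and zeros elsewhere. It is an orthogonal projection. By (2.5), $X$ restricts to the identity on every clique. Therefore
$$\langle Y,X\rangle=\operatorname{tr}Y\ge(1-1/d)(1-\varepsilon/2)N\ge(1-3\varepsilon/4)N.\tag{2.7}$$

For a covered vertex $i$, the $i$th row of $YV$ is $(z_i-\bar z)^T/\sqrt N$, where $\bar z$ is the mean over its clique. Each clique lies in one cell, so $\|YV\|_F\le\omega$. It follows that
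$$|\langle Y,XVV^T\rangle|=|\langle YV,XV\rangle|\le\omega\sqrt K\,BN=\varepsilon N/4.\tag{2.8}$$
Since $Y$ has operator norm at most one, (2.7) and (2.8) give
$$\|X(I-VV^T)\|_*\ge\langle Y,X(I-VV^T)\rangle\ge(1-\varepsilon)N.\qquad∎$$

**Theorem 2.4.** *Let $f$ be admissible and unbounded, and let $1<c<\kappa(f)$. Unless P = NP, the matrix completion case of (1.2) has no $c$-approximation algorithm. This holds even when the observed entries are those of a multiple of the identity.*

*Proof.* Choose the constants in the following order.

1. Take $s,M,\varepsilon$ from (2.2) and $r$ from Theorem 2.3. Put $v=(1+\varepsilon)rf(M)$.
2. Put $\eta=s/(rM)$. As $f$ is unbounded, we can choose $B\ge1$ with $f(rMB/2)>cv$.
3. Take $R$ from Theorem 2.3. By continuity, choose $\xi>0$ with $Rf(\xi rM)\le\varepsilon rf(M)$.

Multiply the data (2.5) by $t=rM/N$. For the completion $X^\circ$ of the YES case, the first $r$ singular values of $tX^\circ$ sum to at most $rM$. Each of the others is at most $\xi rM$. Concavity gives
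$$F(tX^\circ)\le rf(M)+Rf(\xi rM)\le v.$$

Thus, in the YES case, a $c$-approximation algorithm returns $tX$ with $F(tX)\le cv$. The choice of $B$ forces $\sigma_1(X)\le BN/2$. Since $t\eta N=s$, inequality (2.1) also gives
$$\frac1N\sum_i\min\{\sigma_i(X),\eta N\}\le c(1+\varepsilon)\frac{f(M)/M}{f(s)/s}.$$
By (2.2), the right side is a constant less than $1-\varepsilon$.

In the NO case, every output either has $\sigma_1(X)>BN$ or satisfies (2.6). Both tests have a constant margin. Computing the singular values to inverse-polynomial accuracy therefore decides the instance. ∎

**Remark 1.** For (1.3), Proposition 2.1 and Theorems 2.2 and 2.4 give the threshold $1+\alpha\beta$ in both problems. For $t^q$ with $0<q<1$, and for $\log(1+t)$, the slope ratio is infinite, so every constant factor is NP-hard.

**Remark 2.** Observing most of the entries does not help. Place $m$ copies of an MC instance along the diagonal, and prescribe zeros outside the blocks. Every row and column is then observed in proportion at least $1-1/m$. The objective is additive over the blocks, so the best block of a $c$-approximation is a $c$-approximation of the original instance.

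**Remark 3.** For (1.3), the same threshold applies to the penalized objectives $\frac12\|\mathcal AX-b\|_2^2+\lambda F(X)$ used in [1], for CS and MC, when $\lambda$ is part of the input. The upper bound follows as in Proposition 2.1.

For the lower bound, project a $c$-approximate solution $X$ orthogonally onto the constraints, obtaining $X'$. Then $\|X'-X\|_*\le C\|\mathcal AX-b\|_2$, with $C$ computable in polynomial time. By Mirsky's inequality, $F$ is $\kappa$-Lipschitz in the nuclear norm. Completing a square gives
$$F(X')\le c\,\mathrm{OPT}+\lambda\kappa^2C^2/2,$$
where OPT is the constrained optimum. Our instances have $\mathrm{OPT}\ge M$, so a small $\lambda$ keeps the ratio below a constant less than $\kappa$.

## 3. Recovery Guarantees

In this section $f$ is the penalty (1.3) and $\kappa=1+\alpha\beta$. Thus $f'(0+)=\kappa$, $1<f'(t)<\kappa$ for $t>0$, and $f(t)/t\to1$ as $t\to\infty$. We characterize the measurements for which finding a critical point is enough for recovery.

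**Definition 3.1.** A feasible point of (1.1) or (1.2) is *critical* if the one-sided derivative of $F$ is nonnegative in every direction of the null space.

Local minimizers are critical, and a global minimizer exists by coercivity. As usual, $\delta_k$ denotes the least $\delta$ such that $|\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $k$-sparse $x$. For operators on matrices, rank and the Frobenius norm are used.

### 3.1. Recovery Guarantees for Compressed Sensing

**Theorem 3.1 (NSP condition).** *For the penalty (1.3), the following are equivalent.*

1. *$\kappa\|h_{\mathcal S}\|_1\le\|h_{\bar{\mathcal S}}\|_1$ for all $h\in\ker A$ and $|\mathcal S|\le k$.*
2. *Every $k$-sparse $x_0$ is the only critical point of (1.1) with $y=Ax_0$.*
3. *Every $k$-sparse $x_0$ is the only local minimizer of (1.1) with $y=Ax_0$.*

*Proof.* Assume 1. Let $\mathcal S$ be the support of $x_0$, and let $0\ne h\in\ker A$. Then $h_{\bar{\mathcal S}}\ne0$, and
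$$F'(x_0+h;-h)\le\kappa\|h_{\mathcal S}\|_1-\sum_{i\notin\mathcal S}f'(|h_i|)|h_i|<\kappa\|h_{\mathcal S}\|_1-\|h_{\bar{\mathcal S}}\|_1\le0.$$
This proves 2, and 2 implies 3.

Suppose that 1 fails for a set $\mathcal S$. For $t>0$, define
$$v(t)=\min\{F(h_{\bar{\mathcal S}}):\ h\in\ker A,\ \|h_{\mathcal S}\|_1=t\}.$$
The minimum exists by coercivity. Rescaling $h$ shows that $v$ is nondecreasing and that $v(t)/t$ is nonincreasing. Large multiples of a vector violating 1 give a $T$ with $\kappa':=v(T)/T<\kappa$. The two monotonicity properties imply
$$v(t)\ge v(T)-\kappa'(T-t)_+.\tag{3.1}$$

Let $h$ attain $v(T)$, and put $x_0=-h_{\mathcal S}$. Since $f(t)\ge\kappa't$ for small $t$, every $h'\in\ker A$ near $h$ satisfies
$$F(x_0+h')\ge\kappa'\|h'_{\mathcal S}-h_{\mathcal S}\|_1+v(\|h'_{\mathcal S}\|_1)\ge v(T)=F(x_0+h).$$
Thus $x_0+h\ne x_0$ is a local minimizer, and 3 fails. ∎

**Theorem 3.2 (RIP condition).** *If $\delta_{2k}\le1/\sqrt{1+\kappa^2}$, the statements of Theorem 3.1 hold.*

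*Proof.* We use the polytope method of Cai and Zhang [12]. Suppose that $h$ violates statement 1. We may take $\mathcal S$ to index its $k$ largest entries in modulus. Put $w=h_{\mathcal S}$, and choose $\kappa'\in[1,\kappa)$ with $\|h_{\bar{\mathcal S}}\|_1\le\kappa'\|w\|_1$.

With $a=\kappa'\|w\|_1/k$, the vector $h_{\bar{\mathcal S}}$ belongs to the polytope
$$\{u:\ \operatorname{supp}u\subset\bar{\mathcal S},\ \|u\|_\infty\le a,\ \|u\|_1\le ka\}.$$
Its vertices are $k$-sparse and satisfy $\|u\|_2\le\sqrt k\,a\le\kappa'\|w\|_2$. Since $Ah=0$, some vertex has $\langle Aw,A(w+u)\rangle\le0$. But the RIP gives
$$\langle Aw,A(w+u)\rangle\ge\|w\|_2^2-\delta_{2k}\|w\|_2\|w+u\|_2\ge\|w\|_2^2\big(1-\delta_{2k}\sqrt{1+\kappa'^2}\big)>0,$$
a contradiction. ∎

### 3.2. Recovery Guarantees for Matrix Recovery

Write $\operatorname{hd}(H)=\sum_{i\le r}\sigma_i(H)$ and $\operatorname{tl}(H)=\sum_{i>r}\sigma_i(H)$. For a compact singular value decomposition $X=U\Sigma V^T$, the calculus of spectral functions [20] gives $F'(X;Z)=\max_{G\in\partial F(X)}\langle G,Z\rangle$, where
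$$\partial F(X)=\{Uf'(\Sigma)V^T+W:\ U^TW=0,\ WV=0,\ \sigma_1(W)\le\kappa\}.\tag{3.2}$$
By separation, a feasible $X$ is critical exactly when some $G\in\partial F(X)$ is orthogonal to $\ker\mathcal A$.

**Theorem 3.3 (NSP condition).** *For the penalty (1.3), every $X_0$ of rank at most $r$ is the only critical point of (1.2) with $b=\mathcal AX_0$ if and only if*
$$\kappa\operatorname{hd}(H)\le\operatorname{tl}(H)\qquad\text{for all }H\in\ker\mathcal A.\tag{3.3}$$

*Proof. Sufficiency.* Let $X=X_0+H$ with $0\ne H\in\ker\mathcal A$, and let $G\in\partial F(X)$. By (3.2), there are simultaneous decompositions
$$X=\sum_j\sigma_ju_jv_j^T,\qquad G=\sum_jg_ju_jv_j^T,\qquad 0\le g_j\le\kappa.$$
Put $g=\min\{g_j:\sigma_j>0\}>1$, with $g=\kappa$ if $X=0$. Then
$$G=G_1+\int_g^\kappa\sum_{j:\,g_j>t}u_jv_j^T\,dt,\qquad G_1=\sum_j\min\{g_j,g\}u_jv_j^T.$$
Mirsky's inequality $\|X\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(H)|$ gives
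$$\langle G_1,H\rangle\ge g(\|X\|_*-\|X_0\|_*)\ge g(\operatorname{tl}(H)-\operatorname{hd}(H)).$$

For any index set $J$, the quadratic form of
$$U_J^THV_J=\Sigma_J-U_J^TX_0V_J$$
is nonnegative on the kernel of $U_J^TX_0V_J$, which has codimension at most $r$. Compute the trace in an orthonormal basis adapted to this kernel. Ky Fan's inequality, applied to the at most $r$ remaining basis vectors, gives $\sum_{j\in J}u_j^THv_j\ge-\operatorname{hd}(H)$. Consequently,
$$\langle G,H\rangle\ge g\operatorname{tl}(H)-\kappa\operatorname{hd}(H)>0,$$
where we used (3.3), $g>1$ and $\operatorname{tl}(H)>0$. Hence $X$ is not critical.

*Necessity.* Suppose that (3.3) fails, and define
$$v(t)=\min\Big\{\sum_{i>r}f(\sigma_i(H)):\ H\in\ker\mathcal A,\ \operatorname{hd}(H)=t\Big\}.$$
As in Theorem 3.1, inequality (3.1) holds for some $T>0$ and $\kappa'<\kappa$. Let $H$ attain $v(T)$. Split its singular value decomposition as $H=H_1+X$, with the first $r$ terms in $H_1$, and put $X_0=-H_1$. Then $X\ne X_0$ is feasible and $F(X)=v(T)$. We show that $X$ is critical.

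This is clear if $X=0$. Otherwise $H_1=U_1\Sigma_1V_1^T$ has rank $r$. Put
$$E=U_1V_1^T,\qquad P=I-U_1U_1^T,\qquad Q=I-V_1V_1^T,$$
and fix $Z\in\ker\mathcal A$. The matrix $Z-PZQ$ is tangent at $H_1$ to the manifold of rank-$r$ matrices. Thus $H_1+t(Z-PZQ)$ is within $O(t^2)$ of that manifold, and Weyl's inequalities give
$$\sum_{i>r}f(\sigma_i(H+tZ))\le F(X+tPZQ)+O(t^2).$$
Also $\operatorname{hd}(H+tZ)\ge T+t\langle E,Z\rangle$. Applying (3.1) and letting $t\downarrow0$ yields
$$F'(X;PZQ)+\kappa'|\langle E,Z\rangle|\ge0.$$
By (3.2), if $G\in\partial F(X)$, then $PGQ\pm\kappa E\in\partial F(X)$. Therefore
$$F'(X;Z)\ge F'(X;PZQ)+\kappa|\langle E,Z\rangle|\ge0.\qquad∎$$

**Theorem 3.4 (RIP condition).** *If $\delta_{2r}(\mathcal A)\le1/\sqrt{1+\kappa^2}$, then (3.3) holds.*

*Proof.* Let $H=U\operatorname{diag}(h)V^T\in\ker\mathcal A$ be a singular value decomposition. Apply Theorem 3.2, with $k=r$, to the map $x\mapsto\mathcal A(U\operatorname{diag}(x)V^T)$. ∎

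Without any recovery assumption, critical points still satisfy the following bound.

**Proposition 3.1.** *For the penalty (1.3), every critical point of (1.1) or (1.2) has objective at most $\kappa(1+\sqrt\kappa)/2$ times the optimum.*

*Proof.* With $w=1/(1+\alpha t)$, direct expansion gives
$$\frac{1+\sqrt\kappa}2f'(t)-\frac{f(t)}t=\frac{\sqrt\kappa-1}2\big(1-(1+\sqrt\kappa)w\big)^2\ge0.\tag{3.4}$$
Let $G\in\partial F(X)$ be orthogonal to $\ker\mathcal A$, and let $X^*$ be optimal. Then
$$\frac{2F(X)}{1+\sqrt\kappa}\le\sum_i\sigma_if'(\sigma_i)=\langle G,X\rangle=\langle G,X^*\rangle\le\kappa\|X^*\|_*\le\kappa F(X^*).$$
The vector case follows by restricting to diagonal matrices. ∎

## 4. Extremal Examples

In this section we show that the constants of Sect. 3 cannot be improved. The penalty is again (1.3).

### 4.1. The Restricted Isometry Bound

We use a one-dimensional null space, as in the examples for convex recovery in [12, 21]. Fix $\delta\in(1/\sqrt{1+\kappa^2},1)$, and put
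$$a=\frac{\sqrt{1+\kappa^2}-1}{\kappa}<1,\qquad m=\lceil\kappa k/a\rceil-1.$$
Let $h$ have $k$ entries equal to $1$ and $m$ entries equal to $a$. Define
$$A=\sqrt{1+\delta}\,\big(I-hh^T/\|h\|_2^2\big).$$
For a $2k$-sparse unit vector $x$,
$$\frac{\langle h,x\rangle^2}{\|h\|_2^2}\le\frac{k(1+a^2)}{k+ma^2}\ \xrightarrow[k\to\infty]{}\ \frac{1+a^2}{1+\kappa a}=\frac2{1+\sqrt{1+\kappa^2}}<\frac{2\delta}{1+\delta}.$$
Hence $\delta_{2k}(A)\le\delta$ for all large $k$. Since $ma<\kappa k$, Theorem 3.1 gives a $k$-sparse signal with another local minimizer.

For matrices, let $\mathcal A$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $\operatorname{diag}(h)^\perp$. By the Eckart–Young theorem, the same estimate holds at rank $2k$. The feasible line consists of diagonal matrices, so the spurious local minimizer persists.

Thus $1/\sqrt{1+\kappa^2}$ is the best bound independent of the order, for critical points and for local minimizers, in both models. At the value $\alpha\beta=1/20$ recommended in [1], it equals $20/29\approx0.6897$.

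### 4.2. The Value of a Critical Point

Put $t=\sqrt\kappa/\alpha$, so that (3.4) is an equality, and let $T=1+mtf'(t)/\kappa$. Take as feasible set the line
$$x(\theta)=\big((1-\theta)t,\dots,(1-\theta)t,\ \theta T\big)\in\mathbb R^{m+1}.$$
The derivatives of $F$ at $x(0)$ in the two feasible directions are $\kappa T\pm mtf'(t)>0$. Hence $x(0)$ is a strict local minimizer. As $m\to\infty$,
$$\frac{F(x(0))}{F(x(1))}=\frac{mf(t)}{f(T)}\longrightarrow\frac{\kappa f(t)}{tf'(t)}=\frac{\kappa(1+\sqrt\kappa)}2.$$
Proposition 3.1 is therefore sharp for vectors and, by diagonal embedding, for general matrix measurements.

## 5. Conclusions

The number $1+\alpha\beta$ determines the worst-case limits of the augmented models. It is their approximation threshold for CS and MC unless P = NP. It is also the exact NSP factor for uniform recovery at every critical point.

These results do not exclude gains on typical data, such as those reported in [1]. For MC, the proof uses unboundedness of the penalty to control the largest singular value, so bounded penalties such as SCAD and MCP remain to be treated.

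## References

1. Z.-X. Cui, Q. Fan, A nonconvex nonsmooth regularization method for compressed sensing and low-rank matrix completion, arXiv:1605.00479.
2. B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).
3. R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica 16 (1996).
4. D. Ge, X. Jiang, Y. Ye, A note on the complexity of $L_p$ minimization, Math. Program. 129 (2011).
5. Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, H. Yin, Strong NP-hardness for sparse optimization with concave penalty functions, ICML 2017.
6. E. Amaldi, V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci. 209 (1998).
7. D. Foster, H. Karloff, J. Thaler, Variable selection is hard, COLT 2015.
8. M. Hardt, R. Meka, P. Raghavendra, B. Weitz, Computational limits for matrix completion, COLT 2014.
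9. D. Chawin, I. Haviv, New hardness results for low-rank matrix completion, MFCS 2025.
10. R. Gribonval, M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal. 22 (2007).
11. S. Foucart, Concave Mirsky inequality and low-rank recovery, SIAM J. Matrix Anal. Appl. 39 (2018).
12. T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014).
13. L. Chen, Y. Gu, The convergence guarantees of a non-convex approach for sparse recovery, IEEE Trans. Signal Process. 62 (2014).
14. A. D. McRae, R. Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO, arXiv:2604.19381.
15. V. Guruswami, P. Raghavendra, R. Saket, Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, ACM Trans. Algorithms 12 (2016).
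16. J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, Theory Comput. 13 (2017).
17. S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Ann. of Math. 198 (2023).
18. I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, Towards a proof of the 2-to-1 games conjecture?, STOC 2018.
19. I. Dinur, E. Mossel, O. Regev, Conditional hardness for approximate coloring, SIAM J. Comput. 39 (2009).
20. A. S. Lewis, H. S. Sendov, Nonsmooth analysis of singular values, Part I: Theory, Set-Valued Anal. 13 (2005).
21. M. E. Davies, R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009).
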